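# Limits of Density Estimation with Correlated Replicate Heteroscedastic Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far the replicate deconvolution method of McIntyre and Stefanski extends beyond independent, equally precise replicates. Each of $n$ units is measured a fixed number $m$ of times, with normal errors independent of the true value. The error covariance matrices are unknown and bounded, and vary between units within a known linear space. We give a necessary and sufficient algebraic condition on this space for a conditionally unbiased kernel estimator to exist. A second condition is necessary and sufficient for the minimax mean integrated squared error to keep its classical order $(\log n)^{-\beta}$, over densities with Sobolev smoothness $\beta$ and bounded first moment. When the second condition fails, at least a power of $\log\log n$ is lost. For spaces defined by rational constraints, the loss is either at most $(\log\log n)^\beta$ or at least a power of $\log n$. An example with four replicates has the exact rate $(\log\log n/\log n)^\beta$. For a generic space, uniformly consistent estimation is possible if and only if its dimension is at most $2m-2$.

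**Keywords** Deconvolution · Identifiability · Linear covariance structure · Measurement error · Minimax lower bound

## 1 Introduction

Let $X_1,\dots,X_n$ be independent with unknown density $f$. Each is measured $m\ge2$ times, giving the vectors
$$W_r=X_r\mathbf 1+U_r,\qquad U_r\sim N_m(0,\Sigma_r),\qquad r=1,\dots,n,$$
where all the $X_r$ and $U_r$ are independent. McIntyre and Stefanski (2011) treated the case $\Sigma_r=\sigma_r^2I$ with unknown $\sigma_r$. By evaluating a kernel at complex arguments, they obtained an estimator that is conditionally unbiased for the kernel estimator based on the $X_r$. They reported the rate $(\log n)^{-2}$ for uniformly distributed variances, and concluded that a separate unknown variance for each unit costs nothing in rate. We ask how much more of $\Sigma_r$ can be left unknown. We assume only that the $\Sigma_r$ are bounded and lie in a known linear space $\mathcal S$, which we call the *structure*.

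For known normal errors, the logarithmic rates are due to Carroll and Hall (1988), Stefanski and Carroll (1990) and Fan (1991). Unknown errors that are independent across replicates have been studied by Kotlarski (1967), Li and Vuong (1998), Delaigle et al. (2008) and Capitao-Miniconi et al. (2024). Delaigle and Meister (2008) let the error law vary between units. Arellano and Bonhomme (2012) allow correlated errors. They identify second moments under linear covariance restrictions, and distributions when the errors are generated by independent innovations.

In our setting the error law, averaged over units, is a normal mixture that need not have independent innovations. We know of no earlier characterization of the attainable rates for this problem, and second moments do not provide one. If all the $\Sigma_r$ are equal and $X_r$ has finite variance, then $f$ is identified as soon as $\mathbf 1\mathbf 1^T\notin\mathcal S$. This allows $m(m+1)/2-1$ unknown parameters. We show that when the $\Sigma_r$ vary, the generic limit is $2m-2$ parameters per unit, and the generic limit for conditional unbiasedness is $m-1$. Even under a structure that identifies $f$, the classical rate can be unattainable.

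Section 2 characterizes the structures that admit a conditionally unbiased estimator. Section 3 contains the main result, on minimax rates. Section 4 gives exact rates, nonidentifiability and the parameter counts, and Sect. 5 gives examples.

### 1.1 Background

Throughout, $\mathcal S$ is a $k$-dimensional space of real symmetric matrices that contains a positive definite matrix. Choose a basis $A_1,\dots,A_k$ and identify $\sum v_jA_j$ with $v\in\mathbb R^k$. Our definitions do not depend on this choice. The $\Sigma_r$ are arbitrary elements of
$$\mathcal K=\{\Sigma\in\mathcal S:0\preceq\Sigma\preceq\bar\sigma^2I\},$$
where $\bar\sigma>0$ is fixed. For $a,b,t\in\mathbb C^m$ put
$$\ell(t)=\mathbf 1^Tt,\qquad q(a,b)=(a^TA_jb)_{j\le k},\qquad q(t)=q(t,t).$$
Dot products involve no complex conjugation. For a probability measure $G$ on $\mathcal K$, define
$$\Lambda_G(\theta)=\int e^{-\theta\cdot v/2}\,G(dv),\qquad \Psi_{f,G}(t)=\Phi_f(\ell(t))\,\Lambda_G(q(t)),$$
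where $\Phi_f$ is the characteristic function of $f$. Thus $\Psi_{f,G}$ is the characteristic function of $W_r$ when $\Sigma_r$ is drawn from $G$. We write $G_n$ for the empirical distribution of the $\Sigma_r$.

The results are expressed through the two sets
$$V_j=\text{closure in }\mathbb C^k\text{ of }\{q(t):t\in\mathbb C^m,\ \ell(t)=j\},\qquad j=0,1.$$
As closures of real polynomial images of complex affine spaces, they are zero sets of finitely many real polynomials.

We use three further algebraic facts. The first two are Propositions 8.1.13 and 2.6.2 of Bochnak et al. (1998). The third is the subalgebra membership test (Cox et al. 2007, Chap. 7, Sect. 3).

**(F1)** If $x$ is in the closure of a semialgebraic set, there is a real-analytic arc $z\mapsto x(z)$, $|z|<1$, with $x(0)=x$ that lies in the set for $z>0$.

**(F2)** A polynomial that is positive on $\mathbb R^k$ is bounded below by $c(1+|\xi|^2)^{-\nu}$ for some $c>0$ and some integer $\nu\ge0$.

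**(F3)** Take a Gröbner basis of the ideal $(q_j(t)-\theta_j)_{j\le k}$, for a lexicographic order in which every $t_i$ exceeds every $\theta_j$. A polynomial in $t$ is a polynomial in $q$ if and only if its remainder on division by this basis does not involve $t$.

A *form* is a homogeneous polynomial. We write $L=\log n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between occurrences. Inequalities involving $n$ are for large $n$.

## 2 The deconvolution estimators

### 2.1 Conditionally unbiased estimation

The first lemma converts a limit into an exact identity by averaging over a circle. A similar device is used in algebraic complexity theory (Bini 1980).

**Lemma 2.1** *If $\theta\in V_j$, there is a bounded random vector $a$ in $\mathbb C^m$ such that $\ell(a)=j$ and $E\,h(q(a))=h(\theta)$ for every entire function $h$.*

*Proof* If $\theta=q(t)$ with $\ell(t)=j$, take $a=t$. Otherwise $\theta$ is approached along an unbounded sequence of such $t$. Then $(0,\theta)$ is in the closure of the semialgebraic set $\{(t/|t|^2,q(t)):\ell(t)=j,\ t\ne0\}$.

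Let $(y(z),\theta(z))$ be the arc given by (F1). The function $a(z)=y(z)/|y(z)|^2$ is a ratio of real-analytic functions, so it extends holomorphically to a punctured disc. The identities $\ell(a(z))=j$ and $q(a(z))=\theta(z)$ persist there. Take $z$ uniform on a small circle about 0, and apply the mean value property to $h(\theta(z))$. □

Let $Q$ be a probability density whose characteristic function has compact support, so that $Q$ is entire. If $0\in V_1$, take $a$ from Lemma 2.1 with $j=1$ and $\theta=0$, independently of the data. For a bandwidth $\lambda>0$, define
$$\widehat f(x)=\frac1{n\lambda}\sum_{r=1}^nE\left\{\operatorname{Re}Q\left(\frac{x-a\cdot W_r}{\lambda}\right)\,\middle|\,W_r\right\}.\tag{1}$$

**Theorem 2.2** *If $0\in V_1$, then for all $\Sigma_1,\dots,\Sigma_n\in\mathcal K$,*
$$E\{\widehat f(x)\mid X_1,\dots,X_n\}=\frac1{n\lambda}\sum_{r=1}^nQ\left(\frac{x-X_r}{\lambda}\right).\tag{2}$$
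*If $0\notin V_1$, no estimator has this property. In that case, only polynomials in $\mu$ can be estimated from $W\sim N(\mu\mathbf 1,\Sigma)$ without bias for all $\mu\in\mathbb R$ and $\Sigma\in\mathcal K$.*

*Proof* If $0\in V_1$, then $E(e^{isa\cdot W_r}\mid X_r)=e^{isX_r}Ee^{-s^2q(a)\cdot v_r/2}=e^{isX_r}$. Fourier inversion gives (2).

If $0\notin V_1$, some real polynomial $J=\sum_{j=0}^dJ_j$ vanishes on $V_1$, where $J_j$ is a form of degree $j$ and $J_0=1$. By homogeneity, $\sum_j\ell^{2d-2j}J_j(q)=0$ identically. The density $p$ of $W$ satisfies $\partial_\mu^2p=\ell(\nabla)^2p$ and $2\partial_{v_j}p=q_j(\nabla)p$. Hence
$$\sum_j\partial_\mu^{2d-2j}J_j(2\nabla_v)\,p=0 .$$
Suppose a statistic has mean $g(\mu)$ for all $\mu$ and $\Sigma$. At an interior point $\Sigma$ of $\mathcal K$ we may differentiate under the integral, because the derivatives of $p$ are locally dominated by multiples of a normal density with covariance $(1+\epsilon)\Sigma$. Thus $g^{(2d)}=0$. An estimator satisfying (2) would contradict this after integrating out $W_2,\dots,W_n$. □

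#### 2.1.1 Connection to the McIntyre–Stefanski estimator

For $m=2$ and $\mathcal S=\mathbb RI$, take $a=(1+i,1-i)/2$. Then $a\cdot W_r=\overline W_r+i(W_{r,1}-W_{r,2})/2$, and (1) is the two-replicate estimator of McIntyre and Stefanski. Their construction rests on Stefanski (1989) and Stefanski et al. (2005). Theorem 2.2 shows that random complex weights achieve conditional unbiasedness whenever any method does.

The closure in the definition of $V_1$ matters. Let $m=4$, use real linear coordinates $(\ell,x_1,x_2,x_3)$ for $t$, and take
$$q=(x_1^2,\ \ell x_1,\ \ell^2+x_1x_2,\ 2\ell^2+x_1^2+x_2^2+x_3^2).$$
The first three components show that $q(a,b)=0$ has no solution with $\ell(a)=\ell(b)=1$. Yet $a(z)=(1,z,-1/z,i(z+1/z))$ has $q(a(z))=(z^2,z,0,0)$, so (1) is available.

### 2.2 A ratio estimator

Now suppose only that $V_0\cap V_1$ contains a real point $\theta$. Take corresponding weights $a_0$ and $a_1$ from Lemma 2.1, and put
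$$\widehat N_j(s)=\frac1n\sum_{r=1}^nE(e^{isa_j\cdot W_r}\mid W_r),\qquad j=0,1.$$
Since $a_j\cdot W_r=jX_r+a_j\cdot U_r$,
$$E\widehat N_0(s)=\Lambda_{G_n}(s^2\theta)\ge e^{-Cs^2},\qquad E\widehat N_1(s)=\Phi_f(s)E\widehat N_0(s),\qquad \operatorname{Var}\widehat N_j(s)\le e^{Cs^2}/n.\tag{3}$$
Let $\widehat\Phi$ be the projection of $\widehat N_1/\widehat N_0$ onto the closed unit disc, or 0 if $\widehat N_0=0$. The ratio estimator is the real part of the inverse Fourier transform of $\widehat\Phi\,1_{[-T,T]}$.

The simplest case is a pair with $\ell(a)=\ell(b)=1$ and $q(a,b)=0$, for which
$$q((a+b)/2)=q((a-b)/2)\in V_0\cap V_1.\tag{4}$$
For real $a$ and $b$ this is the sum-and-difference idea used by Delaigle et al. (2008).

## 3 Mean integrated squared error

Fix $\beta>0$. Let $\mathcal F$ be the set of densities with
$$\int|x|f(x)\,dx\le M,\qquad\int|s|^{2\beta}|\Phi_f(s)|^2\,ds\le M,$$
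where $M$ exceeds a constant depending only on $\beta$. The minimax risk is
$$R_n=\inf_{\widehat f}\ \sup_{f\in\mathcal F}\ \sup_{\Sigma_1,\dots,\Sigma_n\in\mathcal K}E\int(\widehat f-f)^2 .$$
We distinguish three types of structure.

- **Type I:** $V_0\cap V_1$ contains a point of $\mathbb R^k$.
- **Type III:** $\ell^{2d}=P(q)$ for some $d\ge1$ and some polynomial $P$, which may be taken to be a real form of degree $d$.
- **Type II:** all other structures.

In type III, $P=0$ on $V_0$ and $P=1$ on $V_1$, so $V_0\cap V_1$ is empty and the types are disjoint. We call $\mathcal S$ *rational* if it has a basis of integer matrices.

**Theorem 3.1** *We have $R_n\asymp(\log n)^{-\beta}$ if and only if $\mathcal S$ is of type I. Moreover:*

*(a) If $\mathcal S$ is not of type I, there is a $\gamma>0$, depending only on $\mathcal S$, such that*
$$R_n\ge c(\log n)^{-\beta}(\log\log n)^{\gamma\beta}.$$

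*(b) If $\mathcal S$ is of type II, and either $\mathcal S$ is rational or $V_0\cap V_1\neq\emptyset$, then*
$$R_n\le C(\log n)^{-\beta}(\log\log n)^{\beta}.$$

*(c) If $\mathcal S$ is of type III, with $\ell^{2d}=P(q)$, then*
$$R_n\ge c(\log n)^{-\beta+\beta/(2d)}.$$

The proof occupies the rest of this section.

### 3.1 Upper bounds

#### 3.1.1 Type I

Write $e_j=\widehat N_j-E\widehat N_j$. Treating separately the events $|e_0|\le E\widehat N_0/2$ and $|e_0|>E\widehat N_0/2$ gives
$$|\widehat\Phi-\Phi_f|\le4(|e_0|+|e_1|)/E\widehat N_0 .$$
By (3) and Parseval's identity, the ratio estimator has risk at most $CTe^{CT^2}/n+MT^{-2\beta}$. Taking $T^2$ to be a small multiple of $L$ gives $R_n\le CL^{-\beta}$.

#### 3.1.2 Type II

For a form $p$ on $\mathbb C^m$, let $\|p\|$ be its maximum modulus on the real unit sphere. By polarization, the absolute sum of the coefficients of a form of degree $2d$ is at most $C^d\|p\|$.

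**Lemma 3.2** *Under the assumptions of Theorem 3.1(b), there is a constant $C$ such that*
$$|\alpha|\le C^d\,\|P(q)-\alpha\ell^{2d}\|$$
*for all $d\ge1$, all $\alpha\in\mathbb C$ and all forms $P$ of degree $d$.*

*Proof* It suffices to find a linear functional on forms of degree $2d$ that has norm at most $C^d$, vanishes on polynomials in $q$, and has modulus at least $C^{-d}$ at $\ell^{2d}$. If $\theta\in V_0\cap V_1$, the functional $p\mapsto Ep(a_1)-Ep(a_0)$ from Lemma 2.1 has these properties.

In the rational case, take integer $A_j$ and a monic rational Gröbner basis in (F3). Let $\nu$ be a common denominator of its coefficients. Give the variables positive integer weights that decrease so quickly in lexicographic order that each basis element has its leading monomial strictly heaviest.

One division step replaces a monomial by a combination of strictly lighter monomials. Its coefficients lie in $\nu^{-1}\mathbb Z$ and have bounded absolute sum. By induction, the remainder of a monomial of weight $\omega$ has coefficients in $\nu^{-\omega}\mathbb Z$, with absolute sum at most $C^\omega$. Monomials of degree $2d$ have weight $O(d)$.

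Since $\mathcal S$ is not of type III, some monomial involving $t$ has a nonzero coefficient in the remainder of $\ell^{2d}$. As $\ell^{2d}$ has integer coefficients, this coefficient has modulus at least $\nu^{-Cd}$. The required functional maps $p$ to the coefficient of that monomial in the remainder of $p$. □

*Proof of Theorem 3.1(b)* We use a minimum distance estimator. The empirical characteristic function of the $W_r$ has mean $\Psi_{f,G_n}$. By Hoeffding's inequality, with probability at least $1-1/n$ it is within $n^{-1/4}$ of its mean throughout the grid $n^{-1}\mathbb Z^m\cap\{|t|\le L+1\}$.

Choose finitely many pairs $(f,G)$, with $f\in\mathcal F$, whose functions $\Psi_{f,G}$ form an $n^{-1/4}$-net of the model for the maximum norm on this grid. Select the pair nearest to the empirical characteristic function. The $\Psi_{f,G}$ are uniformly Lipschitz, and $\mathcal F$ is bounded in $L^2$. It therefore suffices to prove, for any two pairs $(f_j,G_j)$, that
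$$\sup_{|t|\le L}|\Psi_1(t)-\Psi_2(t)|\le Cn^{-1/4}\quad\Longrightarrow\quad\int(f_1-f_2)^2\le C(\log L/L)^\beta .\tag{5}$$

Put $\bar\theta=q(\mathbf 1/m)$ and $\Delta=\log\Lambda_1-\log\Lambda_2$. The function $\Delta$ is holomorphic and uniformly bounded on a fixed neighbourhood of 0. Write $\Delta=\sum_{d\ge1}\Delta_d$ as a sum of forms. For real $t$ in a fixed neighbourhood of 0, the first moment bound keeps all characteristic functions close to 1, and
$$\Delta(q(t))-\Delta(\ell(t)^2\bar\theta)=\log\frac{\Psi_1(t)}{\Psi_2(t)}-\log\frac{\Psi_1(\ell(t)\mathbf 1/m)}{\Psi_2(\ell(t)\mathbf 1/m)}=O(n^{-1/4}).$$
Restrict the left side to $t=zu$, where $u$ is a real unit vector. It is bounded on a fixed complex disc and is $O(n^{-1/4})$ on the real diameter. By the two-constants theorem it is $O(n^{-\kappa})$ on the disc of half the radius, for a fixed $\kappa>0$. Cauchy's inequalities now give
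$$\|\Delta_d(q)-\Delta_d(\bar\theta)\ell^{2d}\|\le C^dn^{-\kappa},$$
and Lemma 3.2 yields $|\Delta_d(\bar\theta)|\le C^dn^{-\kappa}$.

It follows that $g(z)=\Lambda_1(z\bar\theta)-\Lambda_2(z\bar\theta)$ is $O(n^{-\kappa})$ on a fixed disc. We extrapolate by a Taylor series, as is done in a different deconvolution problem by Meister (2007). We have $g(0)=0$, and since $\mathcal K$ is bounded, the $j$th Taylor coefficient of $g$ has modulus at most $C^j\min(n^{-\kappa},1/j!)$. Splitting the series at $N=\lceil KT^2\rceil$ gives
$$\sup_{|s|\le T}|g(s^2)|\le Nn^{-\kappa}(CT^2)^N+\sum_{j>N}(C/K)^j .$$
Also, for $|s|\le T\le L$,
$$|\Phi_1(s)-\Phi_2(s)|\le e^{\bar\sigma^2T^2/2}\{Cn^{-1/4}+|g(s^2)|\}.$$
Choose $K$ large, and then $T^2=c_1L/\log L$ with $Kc_1<\kappa/2$. The last expression is then $O(e^{-T^2})$. The frequencies $|s|>T$ contribute $O(T^{-2\beta})$ to the squared distance, which proves (5). □

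### 3.2 Lower bounds

#### 3.2.1 Reduction to two covariance distributions

Fix a closed ball $\mathcal B\subset\mathcal K$ of positive definite matrices, with centre $v_0$ and positive radius. Put $\varepsilon_n=n^{-2m-2}$. For $G$ supported on $\mathcal B$ we have $\Lambda_G(q(t))\le e^{-c|t|^2}$. Fix $K_1$ so that the integral of this bound over $|t|^2>K_1L$ is $O(\varepsilon_n)$.

**Lemma 3.3** *Let $\rho$ be a fixed smooth even real function with $|\rho|\le2$ and $\rho(0)=1\ne\rho(1)$.*

*(a) For all large $T$ there are $f_1,f_2\in\mathcal F$ with $\Phi_1(s)=\rho(s/T)\Phi_2(s)$ and $\int(f_1-f_2)^2\ge cT^{-2\beta}$. Both characteristic functions vanish outside $I_T=\{0,\pm T\}+[-1,1]$.*

*(b) Let $T=T_n\to\infty$. Suppose there are probability measures $G_1,G_2$ on $\mathcal B$, depending on $n$, such that*
$$\Lambda_2(q(t))/\Lambda_1(q(t))=\rho(\ell(t)/T)+O(\varepsilon_n)\tag{6}$$
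*uniformly over real $t$ with $|t|^2\le K_1L$ and $\ell(t)\in I_T$. Then $R_n\ge cT^{-2\beta}$.*

*Proof* (a) Let $f_0$ be the convolution of the densities proportional to $\{\sin(x/4)/x\}^4$ and $(1+x^2)^{-2}$. Then $f_0\asymp(1+x^2)^{-2}$, $f_0*f_0\le Cf_0$, and $\Phi_0$ is supported on $[-1,1]$. Put $f_2(x)=f_0(x)(1+T^{-\beta}\cos Tx)$, and define $f_1$ by $\Phi_1(s)=\rho(s/T)\Phi_2(s)$.

Let $\chi$ be smooth, compactly supported and equal to 1 on $[-1,1]$. After four integrations by parts, the inverse Fourier transform of $\chi(s)\{\rho(s/T)-1\}$ is bounded in modulus by $CT^{-1}f_0$. Those of $\chi(s)\rho(s/T\pm1)$ are likewise bounded by $Cf_0$. Hence $|f_1-f_0|\le C(T^{-1}+T^{-\beta})f_0$. As $f_1$ is real with integral 1, it is a density for large $T$.

Both densities are at most $2f_0$, and their Sobolev integrals are at most $4(2+4^\beta)$, so they lie in $\mathcal F$. The interval $[T-1,T+1]$ gives the stated separation.

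(b) Under hypothesis $j$, use the density $f_j$ and draw the $\Sigma_r$ independently from $G_j$. By (6), $\int|\Psi_1-\Psi_2|\le CL^{m/2}\varepsilon_n$, and this bounds the difference between the two densities of $W_r$. Under either hypothesis, $\Pr(|W_r|>n^2)\le Cn^{-2}$. The total variation distance for one observation is therefore $O(L^{m/2}n^{-2})$, and that for the sample tends to zero. Le Cam's two-point bound gives the result, since the supremum over the $\Sigma_r$ dominates their average. □

Taking $G_1=G_2$, $\rho=1$ near 0 and $T^2=4mK_1L$ recovers the classical bound $R_n\ge cL^{-\beta}$ for every structure. This completes the proof for type I.

To do better we need different $G_1$ and $G_2$. For a bounded random pair $(y,w)$ in $\mathbb R^k\times\mathbb R$, define the *tilted mean*
$$\overline w(\xi)=E(we^{\xi\cdot y})/E(e^{\xi\cdot y}),\qquad\xi\in\mathbb R^k.$$
Suppose $w>0$. Let $G_1$ be the law of $v_0-2y/T^2$, and let $G_2$ be its law after reweighting in proportion to $w$. Then
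$$\Lambda_2(q(t))/\Lambda_1(q(t))=\overline w(q(t/T))/\overline w(0).\tag{7}$$

#### 3.2.2 Amplification

Condition (6) requires an error that is a negative power of $n$. We show that a negative power of $\log n$ is enough, by combining independent copies through coin tosses. The idea is in the spirit of the Bernoulli factory of Keane and O'Brien (1994).

**Lemma 3.4** *Let $0<x_0<1/2$ and $x_1=1-x_0$. There are $\delta,c'>0$ with the following property. For all large $N$ there is a function $\psi:\{0,1\}^N\to[-1,2]$ whose mean $h(x)$ under independent Bernoulli$(x)$ variables satisfies*
$$|h(x)-j|\le2(|x-x_j|/\delta)^{\lfloor c'N\rfloor}\qquad\text{for }|x-x_j|\le\delta,\quad j=0,1.$$

*Proof* Let $F_N(z)=\sum_{i>N/2}\binom Niz^i(1-z)^{N-i}$. Choose disjoint closed discs $D_j$ inside the unit disc, with centres $x_j$ and a small radius $\delta$. On $D_j$,
$$|F_N(z)-j|\le|4z(1-z)|^{N/2}\le e^{-cN}.$$
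Put $\nu=\lfloor c'N\rfloor$ with $c'<1/2$, and $\omega(z)=\{(z-x_0)(z-x_1)\}^\nu$. Hermite's formula
$$p(x)=\sum_{j=0}^1\frac1{2\pi i}\oint_{\partial D_j}\frac{F_N(z)-j}{\omega(z)}\,\frac{\omega(z)-\omega(x)}{z-x}\,dz$$
gives the real polynomial of degree less than $2\nu$ for which $F_N-j-p$ has a zero of order at least $\nu$ at $x_j$, for both $j$. Since $|\omega|\ge\delta^{2\nu}$ on the contours, its coefficients satisfy $\sum|p_i|\le C^\nu e^{-cN}$. This is at most 1 if $c'$ is small.

Define
$$\psi(B_1,\dots,B_N)=1\Big\{\sum B_i>N/2\Big\}-\sum_{i<2\nu}p_iB_1\cdots B_i .$$
Then $-1\le\psi\le2$ and $h=F_N-p$. On $D_j$ we have $|h-j|\le2$, and Schwarz's lemma completes the proof. □

**Lemma 3.5** *Let $c_0,C_0,\kappa>0$ be fixed. Suppose that for all large $n$ there are $b_n\ge1$ and a random pair with $|y|\le b_n$ and $|w|\le C_0$ such that, for $j=0,1$ and $u\in\mathbb R^m$,*
$$|\overline w(q(u))-j|\le L^{-\kappa}\quad\text{whenever}\quad|u|^2\le\frac{c_0\log L}{b_n}\ \text{ and }\ |\ell(u)-j|\le L^{-1/3}.\tag{8}$$
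*Then $R_n\ge c(b_nL/\log L)^{-\beta}$.*

*Proof* Take $N=\lceil K_3L/\log L\rceil$ independent copies $(y_i,w_i)$, and put $T^2=K_2b_nN$. Let $\pi(w)=1/2+(w-1/2)/(2C_0+1)$. Given the copies, draw independent $B_i\sim\text{Bernoulli}(\pi(w_i))$. Take $\psi$ from Lemma 3.4 with $x_j=\pi(j)$, and apply (7) to the pair $(\sum y_i,\,2+\psi)$. The measures $G_1$ and $G_2$ are supported on $\mathcal B$ when $K_2$ is large.

After tilting by $\exp(\xi\cdot\sum y_i)$, the $B_i$ are independent with success probability $\pi(\overline w(\xi))$. Hence
$$\frac{\Lambda_2(q(t))}{\Lambda_1(q(t))}=\frac{2+h(\pi(\overline w(q(t/T))))}{2+h(\pi(\overline w(0)))}.$$
Let $|t|^2\le K_1L$ and $|\ell(t)-jT|\le1$. For large $K_2$, (8) applies to $u=t/T$, because $1/T\le L^{-1/3}$. The numerator then differs from $2+j$ by at most $2(L^{-\kappa}/\delta)^{\lfloor c'N\rfloor}$, which is $O(\varepsilon_n)$ for large $K_3$. The denominator is the case $t=0$, and the interval about $-T$ follows by evenness.

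Thus (6) holds for a function $\rho$ equal to 1 near 0 and to $3/2$ near $\pm1$. Lemma 3.3 gives the result. □

#### 3.2.3 Proofs of parts (a) and (c)

Both proofs use complex normal perturbations, as in Stefanski (1989), but now to construct least favourable distributions. Let $Z$ and $Z'$ be independent $N_k(0,I)$ vectors, and put $\zeta=(Z'+iZ)/\tau$. The law of $\zeta$ is invariant under multiplication by complex numbers of modulus 1. Therefore
$$E\{h(\xi+\zeta)\mid|\zeta|\}=h(\xi)\qquad\text{for entire }h.\tag{9}$$
Also, if $x\sim N(0,\tau^{-2}I)$ and $y=\tau^2x$, then tilting by $e^{\xi\cdot y}$ gives $x$ the law of $\xi+Z'/\tau$.

*Proof of Theorem 3.1(a)* Let $P_j$ be the sum of the squares of real polynomials defining $V_j$. Since $V_0\cap V_1$ has no real point, $P_0+P_1>0$ on $\mathbb R^k$. By (F2), we may multiply both by $C(1+|\xi|^2)^\nu$ and assume that $P_0+P_1\ge1$. Let $D$ bound their degrees, and put
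$$\gamma=1/(D+3),\qquad\Omega=(\log L)^\gamma,\qquad\tau=(\log L)^{1/2}/\Omega.$$
The polynomials $\widetilde P_j(x)=EP_j(x+iZ/\tau)$ are real. On the ball $|x|\le\Omega$,
$$|\widetilde P_j-P_j|\le C\Omega^D\tau^{-2}\to0 .$$
So eventually $\widetilde P_j\ge-1/8$ and $\widetilde P_0+\widetilde P_1\ge3/4$ on this ball. Give $x$ the density proportional to
$$\{\widetilde P_0(x)+\widetilde P_1(x)\}\,e^{-\tau^2|x|^2/2}\,1\{|x|\le\Omega\},$$
and put $y=\tau^2x$ and $w=\widetilde P_0(x)/\{\widetilde P_0(x)+\widetilde P_1(x)\}$. Then $|w|\le2$, and $|y|\le b_n$ with $b_n=\log L/\Omega$.

Let $|\xi|\le\Omega/2$. By (9), $E\widetilde P_j(\xi+Z'/\tau)=P_j(\xi)$. By the Cauchy–Schwarz inequality, restricting this expectation to $|\xi+Z'/\tau|\le\Omega$ changes it by at most $C\Omega^De^{-c\tau^2\Omega^2}$, which is $O(L^{-c})$. Hence
$$|\overline w(\xi)-j|\le C\{P_j(\xi)+L^{-c}\},\qquad j=0,1.$$
For small $c_0$, every $u$ in (8) has $|q(u)|\le\Omega/2$. The polynomial $P_j\circ q$ vanishes on $\{\ell=j\}$, so $P_j(q(u))\le C\Omega^DL^{-1/3}$ for these $u$. Thus (8) holds for some $\kappa>0$, and Lemma 3.5 gives $R_n\ge c(L/\Omega)^{-\beta}$. □

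*Proof of Theorem 3.1(c)* Put $\Omega=L^{1/(2d)}$ and $\tau=K_3L^{1/2}/\Omega$ with $K_3\ge1$. Let $x$ be $N(0,\tau^{-2}I)$ conditioned on $|x|\le\Omega$, let $y=\tau^2x$, and define
$$w=E\big[\sin P(x+iZ/\tau)\,1\{|Z|\le\tau\Omega\}\mid x\big].$$
This is real by symmetry. On the range of integration,
$$|\operatorname{Im}P(x+iZ/\tau)|\le C\Omega^{d-1}|Z|/\tau\le C|Z| .$$
So the integrand is at most $e^{C|Z|}$ in modulus, and $|w|\le C_0$ for a constant $C_0\ge1$.

Let $|\xi|\le\Omega/2$. Then $\overline w(\xi)$ is the integral of $\sin P(\xi+\zeta)$ over the event $\{|\xi+Z'/\tau|\le\Omega,\ |Z|\le\tau\Omega\}$, divided by $\Pr(|\xi+Z'/\tau|\le\Omega)$. This event contains $\{|\zeta|\le\Omega/2\}$, on which (9) applies. The rest of the event contributes $O(e^{-c\tau^2\Omega^2})$. For large $K_3$ we conclude that
$$\overline w(\xi)=\sin P(\xi)+O(\varepsilon_n).$$

Take $T^2=K_2\tau^2\Omega$, which is of order $L^{1-1/(2d)}$. For large $K_2$ we have $v_0-2y/T^2\in\mathcal B$, and $|q(t/T)|\le\Omega/2$ whenever $|t|^2\le K_1L$. Applying (7) to the weight $1+w/(2C_0)$ gives (6) with $\rho(s)=1+\sin(s^{2d})/(2C_0)$. Lemma 3.3 completes the proof of Theorem 3.1. □

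## 4 Exact rates and nonidentifiability

### 4.1 Structures with no uncorrelated pair

Call $\mathcal S$ *real nonsingular* if $q(a,b)\ne0$ for all nonzero $a,b\in\mathbb R^m$. This says that the structure does not force any two nonzero linear combinations of the errors to be uncorrelated. Call $\mathcal S$ *complex nonsingular* if the same holds for $a,b\in\mathbb C^m$. The real condition is the injectivity condition of generalized phase retrieval (Wang and Xu 2019).

**Theorem 4.1** *Let $\mathcal S$ be real nonsingular.*

*(a) We have $R_n\ge c(\log\log n/\log n)^\beta$. Under the assumptions of Theorem 3.1(b), this is the exact order of $R_n$.*

*(b) If $\mathcal S$ is of type III, there are distinct $f_1,f_2\in\mathcal F$ and probability measures $G_1,G_2$ on $\mathcal K$ with $\Psi_{f_1,G_1}=\Psi_{f_2,G_2}$. Hence $\inf_nR_n>0$. This applies to every complex nonsingular structure.*

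The proof needs pairs $(y,w)$ whose support does not grow with $n$. We obtain them by applying differential operators to a compactly supported function, as in Wijsman's (1958) construction of similar tests. The difficulty here is to keep the resulting function positive up to the boundary of its support.

Call a positive polynomial $p$ on $\mathbb R^k$ *moderate* if
$$p(z\xi+\eta)\le Cp(\xi)\qquad\text{whenever }0\le z\le1\text{ and }|\eta|^2\le1+|\xi| .$$

**Lemma 4.2** *Let $p$ be moderate, and let $p_*$ be a real polynomial with $|p_*|\le p$ on $\mathbb R^k$. There is a bounded pair $(y,w)$ with $|w|\le3$ and $\overline w=p_*/p$.*

*Proof* Let $g(x)=(1-|x|^2)_+^\nu$, where $\nu>\deg p$ is a large integer. Fix $x$ with $|x|<1$, and put $\delta=1-|x|^2$ and $\xi=2x/\delta$. Note that $1/\delta\le1+|\xi|$. For small $h\in\mathbb R^k$, write $\alpha=\xi\cdot h$ and $\omega=|h|^2/\delta$. Then
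$$\frac{g(x-h/\nu)}{g(x)}=\Big(1+\frac\alpha\nu-\frac\omega{\nu^2}\Big)^\nu=e^\alpha\sum_{i,j\ge0}c_{ij}(\nu)\,\alpha^i\omega^j .$$
Here $c_{00}=1$. Every other coefficient tends to 0 as $\nu\to\infty$, because $e^{-\alpha}(1+\alpha/\nu-\omega/\nu^2)^\nu\to1$ locally uniformly on $\mathbb C^2$.

For any polynomial $u$ we have $p_*(\nabla_h)\{e^{\xi\cdot h}u(h)\}|_{h=0}=\{u(\nabla)p_*\}(\xi)$. Therefore
$$\frac{p_*(-\nabla/\nu)g(x)}{g(x)}=\sum_{i,j}c_{ij}(\nu)\,\partial_z^i(\nabla_\eta\cdot\nabla_\eta)^j\,\Pi(0,0),$$
where $\Pi(z,\eta)=p_*((1+z)\xi+\delta^{-1/2}\eta)$ and the sum has a fixed finite number of terms.

The polynomial $\Pi$ has bounded degree. Since $p$ is moderate, $|\Pi|\le Cp(\xi)$ for $-1\le z\le0$ and $|\eta|\le1$. All coefficients of $\Pi$ are therefore $O(p(\xi))$, uniformly in $x$. So for one fixed large $\nu$ and all $|x|<1$,
$$|p_*(-\nabla/\nu)g(x)-p_*(\xi)g(x)|\le\tfrac12p(\xi)g(x),$$
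and the same holds with $p$ in place of $p_*$.

It follows that $p(-\nabla/\nu)g$ is positive on the open unit ball, and that $w=p_*(-\nabla/\nu)g/p(-\nabla/\nu)g$ satisfies $|w|\le3$. Give $x$ the density proportional to $p(-\nabla/\nu)g$, and put $y=\nu x$. Integration by parts, which produces no boundary terms, gives $\overline w=p_*/p$. □

**Lemma 4.3** *If $\mathcal S$ is real nonsingular, then $0\notin V_1$. Moreover there is a real form $\Gamma$, positive on $\mathbb R^k\setminus\{0\}$, such that $\Gamma(q)u$ is a polynomial in $q$ for every even polynomial $u$. If $\mathcal S$ is complex nonsingular, then it is of type III.*

*Proof* Since $\operatorname{Im}q(t)=2q(\operatorname{Re}t,\operatorname{Im}t)$, any $t$ with $q(t)$ real is either real or purely imaginary. In particular $q(t)=0$ only for $t=0$. Thus $|q(t)|\ge c|t|^2$, and $0\notin V_1$.

By the Nullstellensatz and induction on the degree, $\mathbb C[t]$ is a finitely generated module over $\mathbb C[\theta]$, where $\theta_j$ acts as multiplication by $q_j$. So is the graded module
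$$\mathcal M=\{\text{even polynomials}\}/\mathbb C[q].$$

Let $\theta^*\ne0$ be real. Two solutions $t,t'$ of $q=\theta^*$ are both real or both imaginary, as the sign of a positive definite form in the span of the $q_j$ shows. Then $q(t+t',t-t')=0$ gives $t'=\pm t$. The differential $h\mapsto2q(t,h)$ is injective on $\mathbb C^m$, because $t$ is a multiple of a real vector.

So the ideal generated by the components of $q-\theta^*$ is either the whole ring or the ideal of the two points $\pm t$. In both cases, every even polynomial is a constant plus a combination of these components, and the coefficients can be made even by symmetrizing. By Nakayama's lemma, some polynomial that annihilates $\mathcal M$ is nonzero at $\theta^*$.

The annihilator of $\mathcal M$ is a homogeneous ideal closed under conjugation. It is therefore generated by real forms $\Gamma_i$ with no common zero in $\mathbb R^k\setminus\{0\}$. Take $\Gamma=\sum_i\Gamma_i^2|\xi|^{2(N-\deg\Gamma_i)}$ for any large $N$.

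If $\mathcal S$ is complex nonsingular, the description of the solutions and the injectivity of the differential hold for every complex $\theta^*\ne0$. The annihilator then has no zero other than the origin. Hence $\mathcal M$ vanishes in all large degrees, and $\ell^{2d}\in\mathbb C[q]$ for large $d$. □

*Proof of Theorem 4.1* Choose the basis matrices $A_j$ to be positive definite, and write $q_j=\sum_i\lambda_{ji}^2$ with real linear forms $\lambda_{ji}$. Let $J$ be a real polynomial that vanishes on $V_1$ and has $J(0)=1$. Take $\Gamma$ from Lemma 4.3, of degree $\nu-1\ge\deg J$. There are real forms $S_{ji}$ of degree $\nu$ with $S_{ji}(q)=\Gamma(q)\,\ell\,\lambda_{ji}$. Put
$$F=\sum_j\Big(\sum_iS_{ji}^2\Big)^2,\qquad H=\Gamma^4\sum_j\xi_j^2 .$$
Then
$$F(q)=\ell^4H(q),\qquad F\asymp\sum_{j,i}S_{ji}^4,\qquad H\asymp|\xi|^{4\nu-2},\tag{10}$$
where the comparisons are on $\mathbb R^k$. For $0\le z\le1$ and $|\eta|^2\le1+|\xi|$,
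$$|S_{ji}(z\xi+\eta)|\le|S_{ji}(\xi)|+C(1+|\xi|)^{\nu-1/2}.$$
Hence $1+H+F$ is moderate, and so is every polynomial comparable to a power of it.

(a) Put $P_0=F^2$ and $P_1=(H-F)^2+J^2$. By (10), $P_j$ vanishes on $V_j$. Since $H^2+J^2\asymp1+H^2$, the sum $p=P_0+P_1$ is comparable to $(1+H+F)^2$. Lemma 4.2 gives a pair with $\overline w=P_0/p$ that does not depend on $n$. So $b_n$ can be taken constant in Lemma 3.5. For $u$ as in (8),
$$|\overline w(q(u))-j|\le CP_j(q(u))\le C(\log L)^CL^{-1/3}.$$
Lemma 3.5 now gives $R_n\ge c(\log L/L)^\beta$.

(b) Let $\ell^{2d}=P(q)$, and put
$$p_*=1+H^d,\qquad p=1+H^d+P^2+F^d .$$
Since $P^2\le C(1+H^d)$, the polynomial $p$ is comparable to $(1+H+F)^d$ and is moderate. By (10), $p(q)=(1+\ell^{4d})p_*(q)$. Lemma 4.2 therefore gives a pair with
$$\overline w(q(t))=1/\{1+\ell(t)^{4d}\}\qquad\text{for all real }t.$$
Apply (7) to the weight $4+w$, with a fixed $T$ so large that $G_1$ and $G_2$ are supported on $\mathcal B$ and Lemma 3.3(a) holds. Then $\Lambda_2(q(t))=\rho(\ell(t)/T)\Lambda_1(q(t))$ exactly, where $\rho(s)=\{4+(1+s^{4d})^{-1}\}/5$. The densities of Lemma 3.3(a) give $\Psi_1=\Psi_2$. □

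### 4.2 The number of parameters per unit

Below, *generic* means outside a proper algebraic subset of the Grassmannian of $k$-dimensional spaces. The dimension count in the proof is the one behind the threshold $2m-1$ in real phase retrieval (Balan et al. 2006; Wang and Xu 2019).

**Corollary 4.4** *Let $\mathcal S$ be a generic $k$-dimensional structure containing a positive definite matrix.*

*(a) An estimator satisfying (2) exists if and only if $k\le m-1$.*

*(b) If $k\le2m-2$, then $R_n\le C(\log\log n/\log n)^\beta$.*

*(c) If $k\ge2m-1$, then $f$ is not identifiable, in the sense of Theorem 4.1(b), and $\inf_nR_n>0$.*

*Proof* Let $\mathcal S^\perp$ be the space of complex symmetric matrices $B$ with $\operatorname{tr}(B\Sigma)=0$ for all $\Sigma\in\mathcal S$. Then $q(a,b)=0$ if and only if $ab^T+ba^T\in\mathcal S^\perp$.

The matrices $aa^T$ and $ab^T+ba^T$ form the irreducible projective varieties of symmetric matrices of rank one and of rank at most two. These have dimensions $m-1$ and $2m-2$, and neither lies in the hyperplane $\mathbf 1^TB\mathbf 1=0$. A generic subspace of codimension $k$ misses such a variety if $k$ exceeds its dimension. Otherwise it meets the variety at some point outside that hyperplane.

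For $k\le m-1$ we thus find $a$ with $\ell(a)=1$ and $q(a)=0$. For $k\ge m$ we have $|q(t)|\ge c|t|^2$, so $0\notin V_1$. Theorem 2.2 gives (a). For $k\le2m-2$, (4) shows that $V_0\cap V_1\neq\emptyset$, and Theorem 3.1 gives (b). For $k\ge2m-1$ the structure is complex nonsingular, and Theorem 4.1 gives (c). □

## 5 Examples

The first three examples are nested structures for three replicates, one of each type. All four examples contain the McIntyre–Stefanski model.

**Errors uncorrelated on average.** Let $m=3$, and assume for each unit only that
$$\Sigma_{12}+\Sigma_{13}+\Sigma_{23}=0.\tag{11}$$
This is exactly the condition under which the sample variance of the replicates, divided by $m$, is unbiased for the error variance of $\overline W_r$. So the variance of $X$ is identified. However, $\mathcal S^\perp$ is spanned by $\mathbf 1\mathbf 1^T-I$, which has rank 3. The structure is complex nonsingular, and $f$ is not identifiable. The same argument applies to the constraint $\sum_{i\ne j}\Sigma_{ij}=0$ for every $m\ge3$.

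**Two equal variances.** Add the constraint $\Sigma_{11}=\Sigma_{22}$ to (11). The elements of $\mathcal S^\perp$ are $x(\mathbf 1\mathbf 1^T-I)+y\operatorname{diag}(1,-1,0)$, with determinant $2x^3$. None has rank one, so $|q(t)|\ge c|t|^2$ and the images defining $V_0$ and $V_1$ are closed. If $q(t)=q(u)$, then $tt^T-uu^T$ is a singular element of $\mathcal S^\perp$. Hence $x=0$ and $\ell(t)^2=\ell(u)^2$. Thus $V_0\cap V_1=\emptyset$.

To exclude type III, take $a=(1-\epsilon,1+\epsilon,0)$ and $b=(1+\epsilon,\epsilon-1,4\epsilon)$. On $\mathcal S$ we have $a^T\Sigma b=4\epsilon^2(\Sigma_{23}-\Sigma_{13})$. So the values of any polynomial in $q$ at $a+b$ and $a-b$ differ by $O(\epsilon^2)$. The values of $\ell^{2d}$ are $(2\pm6\epsilon)^{2d}$, which differ by exact order $\epsilon$. The structure is therefore rational and of type II, and
$$c(\log\log n)^{\gamma\beta}\le(\log n)^\beta R_n\le C(\log\log n)^\beta .$$

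**Three equal variances.** Add $\Sigma_{11}=\Sigma_{22}=\Sigma_{33}$ to (11). The combinations with weights $(1,1,1\pm\sqrt3)$ are now uncorrelated. After normalizing them, (4) shows that the structure is of type I, so $R_n\asymp(\log n)^{-\beta}$. The space $\mathcal S^\perp$ consists of the traceless symmetric matrices with equal off-diagonal entries, and none of these has rank one. So $0\notin V_1$: the classical rate is attainable, but no estimator satisfies (2).

**An exact intermediate rate.** Let $m=4$, with the constraints $\Sigma_{13}=\Sigma_{24}$ and $\Sigma_{14}=-\Sigma_{23}$. Every nonzero real element of $\mathcal S^\perp$ is invertible, so the structure is real nonsingular. The complex vectors $(1,i,0,0)/(1+i)$ and $(0,0,1,i)/(1+i)$ satisfy the conditions for (4), so $V_0\cap V_1\ne\emptyset$. Theorems 3.1 and 4.1 give
$$R_n\asymp\left(\frac{\log\log n}{\log n}\right)^{\beta}.$$

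Three questions are not settled here: the exact power of $\log\log n$ for a general structure of type II, whether Theorem 3.1(b) holds for all structures of type II, and whether every structure of type III is nonidentifiable.
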